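# Exact Minimum-Volume Outer Approximation by Matrix Ellipsoids: A Löwner–John Theorem for Data-Driven Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven control often replaces a set of uncertain matrices by one enclosing matrix ellipsoid, preferably of minimum volume. The volume is a non-convex function of two shape matrices, and existing methods either fix one of them or optimize over a conservative subfamily. This paper treats the unrestricted problem for an arbitrary compact set of $q\times r$ matrices. We prove that every local minimum is global and characterize the minima by contact points. The optimal center is unique, and the optimal ellipsoid is unique for all convex bodies exactly when $q$ and $r$ are coprime. For a polytope, the optimal ellipsoids are precisely the solutions of explicit linear matrix inequalities (LMIs). For a general set, the problem is solved to accuracy $\varepsilon$ with a number of containment computations and bit operations polynomial in $q$, $r$, and $\log(1/\varepsilon)$, without any nondegeneracy assumption. In particular, it is solvable in polynomial time for Minkowski sums of any fixed number of matrix ellipsoids, and for sample-wise symmetric polytopic noise bounds in fixed dimension. Finally, we determine the exact worst-case loss of the existing parameterized family.

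## I. INTRODUCTION

Ellipsoidal bounding rests on the theory of Löwner and John. Every convex body has a unique enclosing ellipsoid of minimum volume. This ellipsoid is characterized by its contact points [1], [2], and finding it is a convex problem. These facts underlie the use of the volume criterion in set-membership estimation [3].

In data-driven control, the uncertain objects are matrices, and the natural bounding sets are matrix ellipsoids. For such bounds, the matrix S-lemma turns robust controller design into an LMI problem [4], [5]. Realistic noise descriptions, such as separate bounds on several sources or on individual samples, lead instead to Minkowski sums of matrix ellipsoids [6]. One must then choose a single matrix ellipsoid that encloses the sum.

However, to our knowledge, no Löwner–John theory has been available for this choice. A matrix ellipsoid has two shape matrices, and its log-volume is non-convex in the usual LMI variables. One remedy is to fix one shape matrix, as in [7]. Kaminaga and Sasahara [8] posed the problem for Minkowski sums with both matrices free. They restricted it to a family obtained from the S-procedure and gave an algorithm that approaches stationary points within this family. Their sequel [9] solves the restricted problem globally by a logarithmic change of variables, and points out that the result need not solve the original problem.

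This paper addresses the original problem, for every compact set and with a free center. The key observation is that the set of admissible shapes is convex and remains convex after matrix inversion. The first property shows that an optimal shape satisfies certain inequalities that are linear in its inverse. The second shows that these inequalities are sufficient for global optimality, and that solving them is a convex problem.

We obtain three main results from this observation.

- **Characterization.** Local optimality, global optimality, and a John-type contact condition are equivalent (Theorem 3). This settles uniqueness and yields an analogue of John's approximation bound.
- **Exact LMIs.** For polytopes, the minimum-volume matrix ellipsoids are exactly the solutions of an explicit LMI system (Theorem 6).
- **Complexity.** Global volume minimization reduces in deterministic polynomial time to evaluating containment (Theorem 7). This solves the problem of [8], [9] in polynomial time for two classes of noise models (Theorem 10).

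For Minkowski sums with arbitrarily many unstructured terms, even testing containment is NP-hard [10], and we do not claim a polynomial-time exact algorithm. For these sums, we determine the worst-case loss of the family in [8], [9] for every $(q,r)$.

Several ideas have precedents. The separation argument for contact points is John's [1]. In the vector case, our LMIs reduce to the equivalence theorem of optimal design [11], [12]. A tight LMI relaxation of a related fixed-point equation is known for Tyler's covariance estimator [13]. Replacing our worst-case spectral norm by a sum of squared Frobenius norms gives operator scaling. For that smooth problem, [14] proves a conditioning bound and gives a polynomial-time geodesic method, and coprimality is known to govern uniqueness [15]. A John-type certificate for determinant ratios also appears in forward–reverse Brascamp–Lieb theory [16]. Our proofs do not use [11]–[16].

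Section II collects preliminaries, and Section III states the problem. Section IV establishes the two convexity properties. Section V characterizes the optimal ellipsoids, and Section VI computes them. Section VII compares them with the parameterized family, and Section VIII concludes.

### Notation

We write $\mathbb S^n$, $\mathbb S^n_+$, and $\mathbb S^n_{++}$ for the symmetric, positive semidefinite, and positive definite $n\times n$ matrices, $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the standard basis vectors, and $\oplus$ for the Minkowski sum. For $A\succeq0$, we put $\|x\|_A=(x^\top Ax)^{1/2}$. For a set $\mathcal K$ of invertible matrices, $\mathcal K^{-1}$ is the set of their inverses. The length of a finite union of intervals $U$ is $|U|$. Complexity statements refer to the Turing model with rational data.

## II. PRELIMINARIES

### A. Matrix Ellipsoids

For $C\in\mathbb R^{q\times r}$, $Q\in\mathbb S^q_{++}$, and $R\in\mathbb S^r_{++}$, let

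$$\mathcal E(C,Q,R)=\{X\mid (X-C)^\top Q^{-1}(X-C)\preceq R\}.\tag{1}$$

This is the image of the spectral-norm unit ball under $S\mapsto C+Q^{1/2}SR^{1/2}$. It is unchanged when $(Q,R)$ is replaced by $(Q/a,aR)$ with $a>0$. Its volume is that of the unit ball times $\nu(Q,R)^{qr}$, where

$$\nu(Q,R)=(\det Q)^{1/(2q)}(\det R)^{1/(2r)}$$

is the *volume radius*. By the Schur complement, $X\in\mathcal E(C,Q,R)$ is equivalent to

$$M(X;C,Q,R):=\begin{bmatrix}Q&X-C\\(X-C)^\top&R\end{bmatrix}\succeq0.\tag{2}$$

It is also equivalent to

$$x^\top(X-C)y\le\|x\|_Q\|y\|_R\quad\text{for all }x\in\mathbb R^q,\ y\in\mathbb R^r.\tag{3}$$

Hence containment of a compact set $\mathcal T$ depends only on the function

$$h(x,y)=\max_{X\in\mathcal T}x^\top Xy.$$

### B. Noise Sets in Data-Driven Control

In [6], [8], [9], the rows of $X$ are the noise samples, so $q$ is the data length and $r$ is the noise dimension. The noise set is

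$$\mathcal T=\bigoplus_{k=1}^K F_k\,\mathcal E(C_k,Q_k,R_k)\,G_k.\tag{4}$$

After a translation, we may take $C_k=0$. Then, with $A_k=F_kQ_kF_k^\top$ and $B_k=G_k^\top R_kG_k$,

$$h(x,y)=\sum_{k=1}^K\|x\|_{A_k}\|y\|_{B_k}.\tag{5}$$

The family used in [8], [9] consists of the ellipsoids $\mathcal E(0,Q(\alpha),R(\alpha))$, where

$$Q(\alpha)=\sum_k\frac{A_k}{\alpha_k},\qquad R(\alpha)=\sum_k\alpha_kB_k,\qquad\alpha_k>0.\tag{6}$$

They contain $\mathcal T$ by (3), (5), and the Cauchy–Schwarz inequality.

## III. PROBLEM FORMULATION

Let $\mathcal T\subset\mathbb R^{q\times r}$ be any nonempty compact set. We study

$$\nu^\star=\inf_{C,Q,R}\{\nu(Q,R)\mid\mathcal E(C,Q,R)\supseteq\mathcal T\}.\tag{7}$$

The set $\mathcal T$ may have empty interior. The infimum may therefore be zero or unattained.

The smallest factor by which an ellipsoid must be dilated about its center to contain $\mathcal T$ is

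$$\rho(C,Q,R)=\max_{X\in\mathcal T}\|Q^{-1/2}(X-C)R^{-1/2}\|.\tag{8}$$

A *containment oracle* takes rational $(C,Q,R)$ and $\delta>0$ and returns (8) with error at most $\delta$. The function $\rho$ is convex in $C$. If $\mathcal T=-\mathcal T$, it is also even in $C$, so that $C=0$ is a best center for every shape.

We encode a shape as $Z=\operatorname{diag}(P,R)$ with $P=Q^{-1}$. Let $\mathbb D$ be the space of symmetric block diagonal matrices with blocks of sizes $q$ and $r$, and let $\mathbb D_{++}$ be its positive definite part. For any block diagonal matrix with these sizes, define the signed trace

$$\tau(\operatorname{diag}(A,B))=\frac{\operatorname{tr}B}{r}-\frac{\operatorname{tr}A}{q}.$$

It satisfies $\tau(I)=0$, $\tau(YZ)=\tau(ZY)$, and $|\tau(Y)|\le2\|Y\|$. Problem (7) asks for the infimum of

$$f(Z)=\tau(\log Z)=2\log\nu(P^{-1},R)\tag{9}$$

over

$$\mathcal F=\{\operatorname{diag}(Q^{-1},R)\mid\mathcal E(C,Q,R)\supseteq\mathcal T\text{ for some }C\}.\tag{10}$$

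We will often normalize a given ellipsoid to $\mathcal E(0,I,I)$ by the map $X\mapsto Q^{-1/2}(X-C)R^{-1/2}$. This multiplies all volumes by one constant and replaces each $Y\in\mathcal F$ by $Z^{-1/2}YZ^{-1/2}$.

## IV. DOUBLE CONVEXITY OF BOUNDING MATRIX ELLIPSOIDS

### A. The Cone of Bounding Shapes

We call $\mathcal K\subseteq\mathbb D_{++}$ *doubly convex* if both $\mathcal K$ and $\mathcal K^{-1}$ are convex.

**Lemma 1.** *The set $\mathcal F$ is a doubly convex cone, and it is closed in $\mathbb D_{++}$.*

*Proof.* The scaling freedom in (1) shows that $\mathcal F$ is a cone. Let $(C_j,Q_j,R_j)$, $j=1,2$, be feasible for (7), with shapes $Z_j$, and write $M_j=M(X;C_j,Q_j,R_j)$.

Put $Q=(Q_1^{-1}+Q_2^{-1})^{-1}$ and $T_j=\operatorname{diag}(QQ_j^{-1},I)$. Then

$$\sum_jT_jM_jT_j^\top=M\Big(X;\ \sum_jQQ_j^{-1}C_j,\ Q,\ R_1+R_2\Big).$$

The left side is positive semidefinite for $X\in\mathcal T$, so $Z_1+Z_2\in\mathcal F$.

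Next put $R=(R_1^{-1}+R_2^{-1})^{-1}$ and $T_j=\operatorname{diag}(I,RR_j^{-1})$. Then

$$\sum_jT_jM_jT_j^\top=M\Big(X;\ \sum_jC_jR_j^{-1}R,\ Q_1+Q_2,\ R\Big),$$

so $Z_1^{-1}+Z_2^{-1}\in\mathcal F^{-1}$.

Finally, fix $X_0\in\mathcal T$. Every feasible center satisfies $\|C-X_0\|^2\le\|Q\|\|R\|$. Along a sequence of shapes converging in $\mathbb D_{++}$, the centers thus have a convergent subsequence, and (2) passes to the limit. ∎

The convexity argument uses only sums and congruences by constant matrices. It therefore also applies when containment must be certified by a matrix sum-of-squares representation of (2) of a prescribed degree [17].

### B. Minimization over Doubly Convex Sets

The next result converts double convexity into a global optimality test.

**Proposition 2.** *Let $\mathcal K$ be doubly convex and let $Z\in\mathcal K$.*

*(a) For $Z'\in\mathcal K$ and $s\in[0,1]$, the matrix $H_s=((1-s)Z^{-1}+sZ'^{-1})^{-1}$ belongs to $\mathcal K$, and*

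$$f(Z')-f(Z)=\int_0^1\tau(Z^{-1}H_s)\,\frac{ds}{s}.\tag{11}$$

*(b) The matrix $Z$ minimizes $f$ over $\mathcal K$ if and only if $\tau(Z^{-1}Y)\ge0$ for all $Y\in\mathcal K$.*

*(c) Suppose that $\mathcal K\subseteq\mathcal B_\kappa:=\{Y\in\mathbb D\mid\kappa^{-1}I\preceq Y\preceq\kappa I\}$ and that $\tau(Z^{-1}Y)\ge-\delta$ for all $Y\in\mathcal K$. Then $f(Z)\le\inf_{\mathcal K}f+\kappa\sqrt{8\delta}$.*

*Proof.* The derivative of $f$ at $Z$ in the direction $E$ is $\tau(Z^{-1}E)$.

(a) Convexity of $\mathcal K^{-1}$ gives $H_s\in\mathcal K$. Since $f(H_s)=-f(H_s^{-1})$ and $s(Z'^{-1}-Z^{-1})=H_s^{-1}-Z^{-1}$,

$$\frac{d}{ds}f(H_s)=-\tau\big(H_s(Z'^{-1}-Z^{-1})\big)=\frac{\tau(Z^{-1}H_s)}{s}.\tag{12}$$

Integration gives (11).

(b) Sufficiency follows from (11). For necessity, convexity of $\mathcal K$ makes $Y-Z$ a feasible direction, and the derivative in this direction is $\tau(Z^{-1}Y)$.

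(c) The middle expression in (12) is at least $-2\kappa^2$, and the last is at least $-\delta/s$. The integrand in (11) is therefore at least

$$-\min\{2\kappa^2,\delta/s\}\ge-\kappa\sqrt{2\delta/s}.$$

The integral of the right side is $-\kappa\sqrt{8\delta}$. ∎

Thus the inverses of the optimal shapes form the set

$$\{W\in\mathcal F^{-1}\mid\tau(WY)\ge0\text{ for all }Y\in\mathcal F\},\tag{13}$$

which is defined by convex constraints and involves no determinant.

## V. OPTIMAL MATRIX ELLIPSOID

### A. Optimality Conditions

We now state the matrix version of John's theorem.

**Theorem 3.** *Let $\mathcal E(C,Q,R)\supseteq\mathcal T$ and $Z=\operatorname{diag}(Q^{-1},R)$. The following statements are equivalent.*

*(a) The triple $(C,Q,R)$ is a global minimizer of (7).*

*(b) The triple $(C,Q,R)$ is a local minimizer of (7).*

*(c) There are finitely many $X_i\in\mathcal T$, unit vectors $u_i\in\mathbb R^q$ and $v_i\in\mathbb R^r$, and weights $\lambda_i>0$ such that $Q^{-1/2}(X_i-C)R^{-1/2}v_i=u_i$ and*

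$$\sum_i\lambda_iu_iu_i^\top=\frac{I_q}{q},\qquad\sum_i\lambda_iv_iv_i^\top=\frac{I_r}{r},\qquad\sum_i\lambda_iu_iv_i^\top=0.\tag{14}$$

*(d) The inequality $\tau(Z^{-1}Y)\ge0$ holds for all $Y\in\mathcal F$.*

*In (c), at most $(q+r)(q+r+1)/2-1$ terms are needed.*

*Proof.* Normalize the ellipsoid to $\mathcal E(0,I,I)$, and write $M(X)=M(X;0,I,I)$. Clearly (a) implies (b). By Lemma 1 and Proposition 2(b), (d) implies (a).

Assume (b). If $(u,-v)\in\ker M(X)$ with $X\in\mathcal T$, then $u=Xv$ and $v=X^\top u$. Since $\|X\|\le1$, this forces $\|u\|=\|v\|$. Let $\mathcal Z$ be the compact set of all such kernel vectors with $\|u\|=\|v\|=1$, and put $J=\operatorname{diag}(I_q/q,I_r/r)$. We claim that

$$J\in\operatorname{conv}\{zz^\top\mid z\in\mathcal Z\}.\tag{15}$$

Suppose not, and separate $J$ strictly from this compact convex set by some $E\in\mathbb S^{q+r}$. All matrices in (15) have trace $2$. After adding a multiple of $I$ to $E$, we therefore have

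$$z^\top Ez>0>\operatorname{tr}(EJ)\quad\text{for all }z\in\mathcal Z.$$

If $\mathcal Z$ is empty, take $E=-I$.

Consider the compact set of pairs $(X,z)$ with $X\in\mathcal T$, $\|z\|=1$, and $z^\top Ez\le0$. On this set, $z^\top M(X)z$ is positive and hence bounded away from zero. It follows that $M(X)+sE\succ0$ for all $X\in\mathcal T$ and all small $s>0$. In terms of the blocks of $E$, the triple $(-sE_{12},\,I+sE_{11},\,I+sE_{22})$ is therefore feasible. Its value of $2\log\nu$ is $s\operatorname{tr}(EJ)+O(s^2)<0$, contrary to (b).

This proves (15), whose blocks are (14). The matrices $zz^\top$ lie in an affine subspace of codimension two in $\mathbb S^{q+r}$, so Carathéodory's theorem gives the bound on the number of terms.

Finally, assume (c). Let $(C',Q',R')$ be feasible, and put $P'=Q'^{-1}$ and $Y=\operatorname{diag}(P',R')$. Applying (1) to $X_i$ and $v_i$ gives

$$(u_i-C'v_i)^\top P'(u_i-C'v_i)\le v_i^\top R'v_i.$$

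Multiplying by $\lambda_i$, summing, and using (14), we obtain

$$\tau(Y)\ge\frac1r\operatorname{tr}(C'^\top P'C')\ge0.\tag{16}$$

This is (d). ∎

For $r=1$, (14) is the classical contact condition, and the bound on the number of terms is John's bound $q(q+3)/2$.

### B. Uniqueness and Approximation Quality

The equality case of the preceding proof determines when the optimum is unique.

**Corollary 4.** *The following statements hold.*

*(a) If $\mathcal T$ lies in no hyperplane $\{X\mid x^\top Xy=c\}$ with $x,y\ne0$, then the infimum in (7) is attained.*

*(b) All optimal ellipsoids have the same center.*

*(c) If $\gcd(q,r)=1$, there is at most one optimal ellipsoid. If $\gcd(q,r)>1$, some convex body has infinitely many.*

*Proof.* (a) By compactness, $h(x,y)+h(-x,y)\ge2c_0>0$ for all unit $x,y$. By (3), every feasible triple satisfies $\lambda_{\min}(Q)\lambda_{\min}(R)\ge c_0^2$. Rescale so that these two eigenvalues are equal. Then $Q\succeq c_0I$ and $R\succeq c_0I$, and a bound on $\nu$ bounds $Q$ and $R$. The closedness in Lemma 1 gives a minimizer.

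(b) Normalize one optimum to $\mathcal E(0,I,I)$. Let $(C',Q',R')$ be another, with shape $Z'=\operatorname{diag}(P',R')$. The integrand in (11) is continuous and nonnegative, and its integral is zero. Hence $\tau(H_s)=0$ for all $s\in(0,1]$. Taking $s=1$ and using (16) gives $C'=0$.

(c) Continue with this notation. For $t=s/(1-s)$, we have $H_s=(1+t)(I-t(Z'+tI)^{-1})$. Thus

$$\frac1q\operatorname{tr}(P'+tI)^{-1}=\frac1r\operatorname{tr}(R'+tI)^{-1}\quad\text{for all }t>0.$$

Comparing residues shows that an eigenvalue with multiplicity $a$ in $P'$ has multiplicity $ar/q$ in $R'$. If $q$ and $r$ are coprime, then $a=q$. Hence $Z'$ is a multiple of $I$, and the two ellipsoids coincide.

Now let $d=\gcd(q,r)>1$. Let $\mathcal T$ be the convex hull of the ball $\|X\|\le1/2$ and the block diagonal contractions with $d$ blocks of size $(q/d)\times(r/d)$. The matrices $\pm e_ie_j^\top$ supported in these blocks satisfy (14) with equal weights, so $\mathcal E(0,I,I)$ is optimal. For $a\in[1,4]$, the choices

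$$Q=\operatorname{diag}(aI_{q/d},I),\qquad R=\operatorname{diag}(a^{-1}I_{r/d},I)$$

give distinct centered ellipsoids that contain $\mathcal T$ and have the same volume. ∎

We next extend John's $\sqrt q$ bound. Suppose that $\mathcal T=-\mathcal T$ and that $h(x,y)>0$ for $x,y\ne0$. Define

$$\chi=\sup_{x,x',y,y'\ne0}\frac{h(x,y')\,h(x',y)}{h(x,y)\,h(x',y')}.$$

We have $\chi=1$ whenever $h$ is a product of a function of $x$ and a function of $y$. This includes the vector case, and the case where all samples range independently over one common set.

**Corollary 5.** *Under these assumptions, every optimal ellipsoid has center zero and satisfies*

$$h(x,y)\le\|x\|_Q\|y\|_R\le\mu\,h(x,y)\quad\text{for all }x,y\tag{17}$$

*with $\mu=\chi\sqrt{qr}$. No pair $(Q,R)$ satisfies (17) with $\mu<\sqrt\chi$. For the cube $[-1,1]^{q\times r}$, which has $\chi=1$, none satisfies it with $\mu<\sqrt{qr}$.*

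*Proof.* The center is zero by symmetry and Corollary 4(b). Normalize the ellipsoid, which leaves $\chi$ unchanged. The contact points satisfy $X_iv_i=u_i$ and $\|X_i\|\le1$, and hence $X_i^\top u_i=v_i$. For unit $x,y$, (14) provides $i,j$ with

$$h(x,v_i)\ge|x^\top u_i|\ge q^{-1/2},\qquad h(u_j,y)\ge|v_j^\top y|\ge r^{-1/2}.$$

Since $h(u_j,v_i)\le1$, the definition of $\chi$ gives $h(x,y)\ge1/(\chi\sqrt{qr})$.

Substituting (17) into the definition of $\chi$ gives $\chi\le\mu^2$. For the cube, square the first inequality in (17) and average over all sign vectors. This gives $\operatorname{tr}Q\operatorname{tr}R\ge q^2r^2$. Thus $Q_{ii}R_{jj}\ge qr$ for some $i,j$, whereas $h(e_i,e_j)=1$. ∎

By (3) and (17), every specification of the form (1) that holds on $\mathcal T$ also holds on the optimal ellipsoid shrunk by the factor $\chi\sqrt{qr}$.

### C. Characterization via LMIs

For a polytope, the convex problem (13) has an explicit finite form.

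**Theorem 6.** *Let $\mathcal T=\operatorname{conv}\{X_1,\dots,X_N\}$. Take variables $Q\in\mathbb S^q$ and $\Lambda_1,\dots,\Lambda_N\in\mathbb S^r_+$, and write $S=\sum_i\Lambda_i$ and $L=\sum_iX_i\Lambda_i$. Consider the LMIs*

$$Q\succ0,\qquad S\succ0,\qquad\begin{bmatrix}Q&X_iS-L\\(X_iS-L)^\top&S\end{bmatrix}\succeq0\quad(i=1,\dots,N),\tag{18a}$$

$$\sum_{i=1}^N\begin{bmatrix}X_i\\I_r\end{bmatrix}\Lambda_i\begin{bmatrix}X_i\\I_r\end{bmatrix}^\top\succeq\frac rq\begin{bmatrix}Q&0\\0&0\end{bmatrix}.\tag{18b}$$

*The global minimizers of (7) are exactly the triples $(LS^{-1},Q,S^{-1})$ obtained from solutions of (18).*

*Proof.* Take a solution, and put $C=LS^{-1}$ and $R=S^{-1}$. Congruence by $\operatorname{diag}(I,R)$ turns (18a) into (2), so $(C,Q,R)$ is feasible.

Let $(C',Q',R')$ be any feasible triple, with $P'=Q'^{-1}$. Multiplying (18b) by $[\,I\ \ {-C'}\,]$ on the left and by its transpose on the right gives

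$$\sum_i(X_i-C')\Lambda_i(X_i-C')^\top\succeq\frac rqQ.$$

Consequently,

$$\operatorname{tr}(SR')\ge\sum_i\operatorname{tr}\big(\Lambda_i(X_i-C')^\top P'(X_i-C')\big)\ge\frac rq\operatorname{tr}(QP').$$

This is condition (d) of Theorem 3.

Conversely, let $(C,Q,R)$ be optimal. Apply Theorem 3(c) to the finite set $\{X_1,\dots,X_N\}$, which has the same enclosing ellipsoids as $\mathcal T$. Let $\Lambda_i$ be the sum of $r\lambda_jR^{-1/2}v_jv_j^\top R^{-1/2}$ over those terms $j$ whose contact point is $X_i$. Then (14) reads

$$S=R^{-1},\qquad L=CS,\qquad\sum_i(X_i-C)\Lambda_i(X_i-C)^\top=\frac rqQ.$$

The left side of the last identity equals $\sum_iX_i\Lambda_iX_i^\top-LS^{-1}L^\top$. Hence (18b) follows by the Schur complement. Feasibility gives (18a). ∎

The system (18) is feasible exactly when the infimum in (7) is attained. The algorithm of the next section does not require attainment or an exact LMI solver.

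## VI. POLYNOMIAL-TIME COMPUTATION

### A. Reduction to Containment

We restrict the shapes to $\mathcal K=\mathcal F\cap\mathcal B_\kappa$ and solve the convex problem

$$\min_{W\in\mathcal K^{-1}}\psi(W),\qquad\psi(W):=\max_{Y\in\mathcal K}\,[-\tau(WY)].\tag{19}$$

This leads to the following theorem.

**Theorem 7.** *Let $\mathcal T$ be given by a containment oracle and an integer $\beta\ge1$ such that $\|X\|\le\beta$ on $\mathcal T$. For every $\varepsilon\in(0,1)$, a deterministic algorithm finds rational $(C,Q,R)$ such that*

$$\mathcal E(C,Q,R)\supseteq\mathcal T,\qquad\nu(Q,R)\le\max\{(1+\varepsilon)\nu^\star,\ \varepsilon\}.$$

*The number of oracle calls, the length of their inputs, and the remaining running time are polynomial in $q$, $r$, and $\log(\beta/\varepsilon)$.*

We prepare two lemmas. The first shows that $\log\kappa$ can be chosen of polynomial size, even if every minimizing sequence is badly conditioned. Its proof contracts the long gaps in the spectrum of a feasible shape.

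**Lemma 8.** *Suppose that $I\in\mathcal F$. Let $\Delta>0$ and*

$$D=qr(2\Delta+4)+2(q+r)\Delta.$$

*For every $Z\in\mathcal F$, there is $Y\in\mathcal F$ with $e^{-D}I\preceq Y\preceq I$ and*

$$f(Y)\le\max\{f(Z)+4e^{-\Delta},\ -2\Delta\}.$$

*Proof.* We first construct a family of feasible shapes. Let $U=\bigcup_{j=1}^m[a_j,b_j]$ with $a_1<b_1<a_2<\dots<b_m$. For $\lambda\ge0$, put

$$\phi_U(\lambda)=\prod_{j=1}^m\frac{\lambda+e^{a_j}}{\lambda+e^{b_j}}=\exp\Big(-\int_U\frac{e^t}{\lambda+e^t}\,dt\Big).$$

The residue of this rational function at $-e^{b_j}$ is

$$(e^{a_j}-e^{b_j})\prod_{l\ne j}\frac{e^{a_l}-e^{b_j}}{e^{b_l}-e^{b_j}}<0.$$

Its partial fraction expansion can therefore be written as

$$\phi_U(\lambda)=\phi_U(0)+\sum_jc_j\frac{\lambda}{\lambda+e^{b_j}},\qquad c_j>0.$$

By Lemma 1, each matrix $Z(Z+e^{b_j}I)^{-1}=(I+e^{b_j}Z^{-1})^{-1}$ belongs to $\mathcal F$, and so does $Y_U:=\phi_U(Z)$. With $g(t)=f(Z+e^tI)$, the integral formula for $\phi_U$ gives

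$$e^{-|U|}I\preceq Y_U\preceq I,\qquad f(Y_U)=-\int_Ug'(t)\,dt.\tag{20}$$

We now choose $U$. Let $e^{z_1},\dots,e^{z_{q+r}}$ be the eigenvalues of $Z$. Give those of the first block the weight $w_i=-1/q$, and those of the second block the weight $w_i=1/r$. Then $\sum_iw_i=0$, $\sum_i|w_i|=2$, and

$$g'(t)=\sum_i\frac{w_i}{1+e^{z_i-t}},\qquad\int_{\mathbb R}g'(t)\,dt=-f(Z).$$

The step function $\omega(t)=\sum_{i:z_i<t}w_i$ has bounded support, and its values are integer multiples of $1/(qr)$. Moreover,

$$|g'(t)-\omega(t)|\le\sum_i|w_i|e^{-|t-z_i|}.$$

For $U_0=\bigcup_i[z_i-\Delta,z_i+\Delta]$, it follows that

$$\int_{\mathbb R}|g'-\omega|\le4,\qquad\int_{\mathbb R\setminus U_0}|g'-\omega|\le4e^{-\Delta}.\tag{21}$$

Let $U_+$ be the closure of $\{t\mid\omega(t)>0\}$, and put $\ell=qr(2\Delta+4)$.

If $|U_+|\le\ell$, take $U=U_0\cup U_+$. Then $|U|\le D$, and $\omega\le0$ outside $U$. By (20) and (21),

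$$f(Y_U)=f(Z)+\int_{\mathbb R\setminus U}g'\le f(Z)+4e^{-\Delta}.$$

If $|U_+|>\ell$, take a finite union of closed intervals $U\subset U_+$ with $|U|=\ell$. Since $\omega\ge1/(qr)$ almost everywhere on $U$,

$$f(Y_U)\le4-\frac{\ell}{qr}=-2\Delta.$$

In both cases, $Y=Y_U$ has the required properties. ∎

The second lemma supplies the oracles needed by the ellipsoid method, which is stated as Proposition A1 in the Appendix. We identify $\mathbb D$ with a Euclidean space through the upper triangular entries. The resulting norm differs from the spectral norm by a factor of at most $q+r$.

**Lemma 9.** *Suppose that $\|X\|\le1/2$ on $\mathcal T$. Let $\kappa\ge2$ be an integer and $\mathcal K=\mathcal F\cap\mathcal B_\kappa$.*

*(a) The sets $\mathcal K$ and $\mathcal K^{-1}$ are compact and convex, and both contain $\{Y\in\mathbb D\mid\|Y-I\|\le1/4\}$.*

*(b) For rational $\operatorname{diag}(P,R)\in\mathcal B_\kappa$, a center minimizing $\rho(\cdot,P^{-1},R)$ to a prescribed accuracy can be computed in oracle-polynomial time.*

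*(c) Both $\mathcal K$ and $\mathcal K^{-1}$ have oracle-polynomial weak membership tests.*

*Proof.* (a) Compactness and convexity follow from Lemma 1 and $\mathcal B_\kappa^{-1}=\mathcal B_\kappa$. If the spectrum of $\operatorname{diag}(P,R)$ lies in $[3/4,4/3]$, then $X^\top PX\preceq I/3\preceq R$ on $\mathcal T$. The set of such shapes thus lies in $\mathcal K$. It is invariant under inversion and contains the stated ball.

(b) The function $C\mapsto\rho(C,P^{-1},R)$ is convex and $\kappa$-Lipschitz. It is at least $(\|C\|-1/2)/\kappa$, and its value at zero is at most $\kappa/2$. Its minimizers thus satisfy $\|C\|\le\kappa^2$. Apply Proposition A1 on a Euclidean ball containing them.

(c) Given $Z=\operatorname{diag}(P,R)$, first test $Z\in\mathcal B_\kappa$ exactly and reject if this fails. Then use (b) to compute $\sigma=\min_C\rho(C,P^{-1},R)$ with error at most $\eta<1/(32\kappa)$.

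If the computed value exceeds $1+\eta$, then $\sigma>1$ and $Z\notin\mathcal K$. Otherwise $\sigma\le1+2\eta$, so $\tilde Z=\operatorname{diag}(P,(1+2\eta)^2R)$ belongs to $\mathcal F$, and $\|\tilde Z-Z\|\le8\kappa\eta$. For $\theta=32\kappa\eta$,

$$(1-\theta)Z+\theta I=(1-\theta)\tilde Z+\theta\Big(I+\frac{1-\theta}{\theta}(Z-\tilde Z)\Big).$$

The left side lies in $\mathcal B_\kappa$, and the right side lies in $\mathcal F$ by (a). Hence $Z$ is within $32\kappa^2\eta$ of $\mathcal K$. Choosing $\eta$ small enough gives a weak membership test.

Since also $\|\tilde Z^{-1}-Z^{-1}\|\le8\kappa\eta$, the same argument tests $Z^{-1}$ against $\mathcal K^{-1}$. ∎

We can now prove the theorem.

*Proof of Theorem 7.* We may assume that $\varepsilon$ is a negative power of two. After dividing both $\mathcal T$ and $\varepsilon$ by $2\beta$, we may also assume that $\|X\|\le1/2$ on $\mathcal T$. Put $\Delta=\lceil\log_2(8/\varepsilon)\rceil$, take $D$ from Lemma 8, and set $\kappa=3^D$. Then $\log\kappa=O(qr\log(2/\varepsilon))$, and Lemma 8 gives

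$$\min_{Y\in\mathcal K}e^{f(Y)/2}\le\max\{e^{\varepsilon/4}\nu^\star,\ \varepsilon/8\}.\tag{22}$$

The function $\psi$ in (19) is convex and $2\kappa$-Lipschitz. By Lemma 9 and Proposition A1, it can be evaluated to any prescribed accuracy in oracle-polynomial time. If $Z^\circ$ minimizes $f$ over the compact doubly convex set $\mathcal K$, then $\psi((Z^\circ)^{-1})\le0$ by Proposition 2(b).

A further application of Proposition A1 therefore finds a rational $W\in\mathcal K^{-1}$ with

$$\psi(W)\le\frac{\varepsilon^2}{128\kappa^2}.$$

Write $W^{-1}=\operatorname{diag}(P,R)$. Proposition 2(c) gives $f(W^{-1})\le\min_{\mathcal K}f+\varepsilon/4$. By Lemma 9(b), we find a rational $C$ with $\rho(C,P^{-1},R)\le1+\varepsilon/8$.

Return $(C,\,P^{-1},\,(1+\varepsilon/8)^2R)$. This ellipsoid contains $\mathcal T$. By (22), its volume radius is at most

$$e^{\varepsilon/4}\max\{e^{\varepsilon/4}\nu^\star,\varepsilon/8\}\le\max\{(1+\varepsilon)\nu^\star,\varepsilon\}.$$

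The calls to Proposition A1 are nested to depth three, and all parameters have polynomial encoding length. The total cost is therefore polynomial. ∎

### B. Application to Minkowski Sums

We next construct the oracle for two noise models. The first has a bounded number of summands and arbitrary dimensions. The second has a bounded noise dimension, and its number of summands may grow with the data length.

**Theorem 10.** *In each of the following cases, an ellipsoid as in Theorem 7 can be computed, without an oracle, in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(a) The set $\mathcal T$ is the Minkowski sum (4), and $K$ is fixed.*

*(b) The dimension $r$ is fixed, and $\mathcal T=\{X\mid X^\top e_t\in\mathcal P_t,\ t=1,\dots,q\}$, where the polytopes $\mathcal P_t=-\mathcal P_t\subset\mathbb R^r$ are given by their vertices.*

*Proof.* In both cases, a bound $\beta$ of polynomial encoding length is immediate from the data.

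(a) By (5), $\rho(C,Q,R)$ is the maximum of $\sum_ka_kb_k-x^\top Cy$ subject to

$$x^\top Qx\le1,\quad y^\top Ry\le1,\quad a_k^2\le x^\top A_kx,\quad b_k^2\le y^\top B_ky\quad(k=1,\dots,K).$$

Add a redundant ball constraint on $(x,y,a,b)$ of polynomial encoding length. There are then $2K+3$ quadratic constraints. Proposition A2 gives an $\eta$-feasible point whose objective is at least $\rho-\eta$.

This point becomes feasible if we move each $a_k$ and $b_k$ toward zero by $\sqrt\eta$, stopping at zero, and then divide all variables by $\sqrt{1+\eta}$. The objective changes by at most $c\sqrt\eta$, where $\log c$ is polynomially bounded in the length of the data. A suitable $\eta$ thus gives a polynomial-time containment oracle, and Theorem 7 applies.

(b) We first show that $Q$ can be taken diagonal. Let $E_t=\operatorname{diag}(I_q-2e_te_t^\top,I_r)$. For $Z\in\mathcal F$, symmetry of $\mathcal P_t$ gives $Z'=E_tZE_t\in\mathcal F$, and $f(Z')=f(Z)$. By Lemma 1, both

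$$A=\tfrac12(Z+Z')\quad\text{and}\quad H=2(Z^{-1}+Z'^{-1})^{-1}=ZA^{-1}Z'$$

belong to $\mathcal F$. Taking determinants blockwise gives $f(A)+f(H)=2f(Z)$, so one of them is at least as good as $Z$. Both commute with $E_t$, and with every $E_s$ that commutes with $Z$. Repeating this step for $t=1,\dots,q$ makes the first block diagonal.

Shapes with a diagonal first block are closed under sums, positive multiples, and inversion. The proofs of Lemmas 8 and 9 and Theorem 7 therefore apply within this subspace. Since $\mathcal T=-\mathcal T$, we can also fix $C=0$.

It remains to evaluate $\rho(0,Q,R)$ for diagonal $Q$. With $h_t(y)=\max_{p\in\mathcal P_t}p^\top y$, we have $h(x,y)=\sum_t|x_t|h_t(y)$, and hence

$$\rho(0,Q,R)^2=\max_{y^\top Ry\le1}\ \sum_t\frac{h_t(y)^2}{Q_{tt}}.$$

Consider the hyperplanes $(p-p')^\top y=0$, where $p,p'$ are distinct vertices of the same $\mathcal P_t$. For fixed $r$, they divide $\mathbb R^r$ into polynomially many cells, which can be listed in polynomial time [18]. On the closure of a cell $c$, we have $h_t(y)=p_{t,c}^\top y$ for a fixed vertex $p_{t,c}$. For all $y$, we have $|p_{t,c}^\top y|\le h_t(y)$. Thus

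$$\rho(0,Q,R)^2=\max_c\ \lambda_{\max}\Big(R^{-1}\sum_t\frac{p_{t,c}p_{t,c}^\top}{Q_{tt}}\Big),$$

which can be evaluated to any prescribed accuracy in polynomial time. ∎

Case (b) includes every Minkowski sum of segments $[-1,1]e_tg^\top$, because the vertices of a zonotope in fixed dimension can be listed in polynomial time. It thus covers any number of scalar sources with time-varying amplitude bounds and mixing directions.

## VII. COMPARISON WITH THE PARAMETERIZED FAMILY

### A. Worst-Case Ratio

Consider (4) with arbitrary $K$. As in [8], assume that all $A_k$ and $B_k$ are nonzero and that $\sum_kA_k\succ0$ and $\sum_kB_k\succ0$. Let

$$\nu_{\rm par}=\inf_\alpha\nu(Q(\alpha),R(\alpha))$$

be the best value within the family (6). For $\theta$ uniform on the unit sphere of $\mathbb R^n$, define $\gamma_n=(\sqrt n\,\mathbb E|\theta_1|)^{-1}$. Then $\gamma_1=1$, $\gamma_n<\sqrt{\pi/2}$, and $\gamma_n\to\sqrt{\pi/2}$.

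The dimension-free factor $\pi/2$ and the averaging argument below are familiar from matrix cube theorems [10], [19]. For the volume criterion, we obtain the exact constant in every dimension.

**Proposition 11.** *We have $\nu^\star\le\nu_{\rm par}\le\gamma_q\gamma_r\,\nu^\star$. For every $(q,r)$, the constant $\gamma_q\gamma_r$ cannot be reduced.*

*Proof.* The first inequality is clear. Take any enclosing ellipsoid. We may assume that it is centered and normalize it, so that $h\le1$ on pairs of unit vectors.

For $A\in\mathbb S^n_+$, diagonalization and concavity of the square root give $\mathbb E\|\theta\|_A\ge\mathbb E|\theta_1|\sqrt{\operatorname{tr}A}$. Averaging (5) over independent unit vectors therefore yields

$$m:=\sum_k\sqrt{\operatorname{tr}A_k\operatorname{tr}B_k}\le\gamma_q\gamma_r\sqrt{qr}.$$

The trace-optimal weights of [8], $\alpha_k=(\operatorname{tr}A_k/\operatorname{tr}B_k)^{1/2}$, give $\operatorname{tr}Q(\alpha)=\operatorname{tr}R(\alpha)=m$. By the arithmetic–geometric mean inequality, $\nu_{\rm par}\le m/\sqrt{qr}\le\gamma_q\gamma_r$. Undoing the normalization and taking the infimum proves the upper bound.

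For sharpness, take unit vectors $a_1,\dots,a_N\in\mathbb R^q$ and $b_1,\dots,b_{N'}\in\mathbb R^r$ with $\frac1N\sum_ia_ia_i^\top=I/q$ and $\frac1{N'}\sum_jb_jb_j^\top=I/r$. Put

$$\mathcal T=\frac1{NN'}\bigoplus_{i,j}[-1,1]\,a_ib_j^\top.\tag{23}$$

For $Q=Q(\alpha)$ and $R=R(\alpha)$, the Cauchy–Schwarz inequality gives

$$\sqrt{qr}\ge\sum_k\sqrt{\operatorname{tr}(Q^{-1}A_k)\operatorname{tr}(R^{-1}B_k)}=\Big(\frac1N\sum_i\|Q^{-1/2}a_i\|\Big)\Big(\frac1{N'}\sum_j\|R^{-1/2}b_j\|\Big).$$

Since $\|Q^{-1/2}a_i\|\ge a_i^\top Q^{-1/2}a_i$, and likewise for $b_j$, the right side is at least

$$\frac{\operatorname{tr}Q^{-1/2}}{q}\cdot\frac{\operatorname{tr}R^{-1/2}}{r}\ge\frac1{\nu(Q,R)}.$$

Hence $\nu_{\rm par}\ge1/\sqrt{qr}$.

Now let both families become equidistributed on their spheres. The second-moment conditions can be enforced by including all signed coordinate permutations of each vector. The functions

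$$h(x,y)=\Big(\frac1N\sum_i|a_i^\top x|\Big)\Big(\frac1{N'}\sum_j|b_j^\top y|\Big)$$

are uniformly Lipschitz on pairs of unit vectors, so they converge uniformly there to $1/(\gamma_q\gamma_r\sqrt{qr})$. Since $\nu^\star$ is at most the maximum of $h$ over these pairs, the ratio $\nu_{\rm par}/\nu^\star$ tends to $\gamma_q\gamma_r$. ∎

The worst-case ratio of volumes is therefore $(\gamma_q\gamma_r)^{qr}$, which grows exponentially with the data length.

### B. Example

Let $q=r=2$, and let $a_i=b_i$, $i=1,2,3$, be unit vectors at mutual angles of $120^\circ$. Then (23) has $K=9$ summands. The hexagon $\frac13\bigoplus_i[-1,1]a_i$ has vertices $\pm\frac23a_i$. Thus $\mathcal T$ lies in the ball $\|X\|\le4/9$ and contains the six matrices $\pm\frac49a_ia_i^\top$.

These six contact points satisfy (14) with $u=\pm a_i$, $v=a_i$, and equal weights. Theorem 3 gives $\nu^\star=4/9$. On the other hand, the preceding proof gives $\nu_{\rm par}\ge1/2$, and equal parameters attain this value. The best parameterized ellipsoid therefore has $(9/8)^4\approx1.60$ times the optimal volume.

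## VIII. CONCLUSION

The minimum-volume matrix ellipsoid of an arbitrary compact set is governed by a convex problem, because the admissible shapes are convex both before and after inversion. This gave a contact-point characterization, a uniqueness criterion, exact LMIs for polytopes, and a polynomial-time reduction to containment. It also solved the unrestricted outer approximation problem in polynomial time for a fixed number of summands and for sample-wise symmetric polytopic bounds in fixed dimension. The algorithm of Theorem 7 establishes complexity and is not intended to match the speed of [8], [9]. Proposition 11 gives the exact worst-case price of using their faster parameterization.

## APPENDIX

We use two known algorithmic results. A *weak membership test* for a set $\mathcal C$ takes a rational point $y$ and $\delta>0$. It correctly asserts either that $y$ is within distance $\delta$ of $\mathcal C$, or that the ball $B(y,\delta)$ is not contained in $\mathcal C$.

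**Proposition A1** ([20, Theorem 4.3.13]). *Let $\mathcal C\subset\mathbb R^n$ be a compact convex set given by a weak membership test and rational data $a,\rho_0>0,\rho_1$ with $B(a,\rho_0)\subseteq\mathcal C\subseteq B(0,\rho_1)$. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $\ell$-Lipschitz, with an oracle that evaluates it to any prescribed accuracy. For rational $\delta>0$, a deterministic algorithm finds a rational $y\in\mathcal C$ with $\varphi(y)\le\min_{\mathcal C}\varphi+\delta$. It runs in oracle-polynomial time in $n$ and the encoding lengths of $a,\rho_0,\rho_1,\ell,\delta$.*

The cited theorem returns a point close to $\mathcal C$ and compares its value with those at points slightly inside $\mathcal C$. The form above follows by moving both points slightly toward $a$ and using the Lipschitz bound, since $B((1-\theta)x+\theta a,\theta\rho_0)\subseteq\mathcal C$ for $x\in\mathcal C$ and $\theta\in(0,1)$.

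**Proposition A2** ([21, Theorem 1.3], based on [22], [23]). *Fix $p$. Let $g_0,\dots,g_p$ be rational quadratic polynomials, with at least one of $g_1,\dots,g_p$ strictly convex, and let $\eta\in(0,1)$. In time polynomial in the input length and $\log(1/\eta)$, one can either prove that the system $g_i\le0$, $i=1,\dots,p$, is infeasible, or find $\hat x$ with $g_i(\hat x)\le\eta$ for $i=1,\dots,p$ and $g_0(\hat x)\le g_0(x)+\eta$ for every feasible $x$.*
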